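# Almost Uniform Entropic Generation of Sparse Binary Words by Wiring Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drawing the positions of the $k$ ones of a binary word of length $n$ wastes $\log_2 k!$ random bits on their order. Bodini and Durand recover these bits by deconstructing a permutation. We show that, if a small statistical error is allowed, the same saving needs no computation: it is enough to use some bits twice. Let $n$ be a power of two and $k\sim n^\beta$ with $\beta<1/2$. For each fixed $\varepsilon>0$ and large $n$, there is a circuit made only of wires and negations that reads $\log_2\binom nk+2\log_2(1/\varepsilon)+O(1)$ bits and lists the ones of a word that is $\varepsilon$-close to uniform. The circuit is chosen at random once and can then be reused. We also prove that the least error with which such circuits, reading $(1+o(1))\log_2\binom nk$ bits, imitate $k$ unordered independent draws is $k^{-1+o(1)}$.

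## 1 Introduction

A uniform binary word of length $n$ with $k$ ones has entropy $\mathcal H=\log\binom nk$, where $\log=\log_2$. Inserting the ones at random positions is fast, but it costs about $k\log n$ random bits. In the *polynomially sparse regime* $k\sim n^\beta$, with $\beta\in(0,1)$ fixed, this exceeds $\mathcal H$ by a factor $1/(1-\beta)$. A generator is called *first order entropic* if it reads only $\mathcal H+o(\mathcal H)$ bits.

Bodini and Durand [2] locate the excess in the order of insertion, and turn this order back into random bits. In time $O(n)$ they obtain a net cost of $\mathcal H+O(k)$ bits, or a total cost of $(1+\varepsilon)\mathcal H$ bits. Zhang [16] recycles the rank of each new one immediately, using the uniform states studied by Draper and Saad [5]. Bodini and Durand [3] have since reached $(1+O(1/\log n))\mathcal H$ bits with $O(n)$ bit operations for every $k$. Unranking [4] an optimally drawn integer [11] costs at most $\mathcal H+2$ bits, but uses large integers. In data compression, bits-back coding recovers the same ordering bits [14].

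All these methods compute ranks, split permutations or perform arithmetic. We ask how much computation is really needed to avoid paying for the order. We are not aware of an earlier first order entropic generator in this regime, even an approximate one, in which each bit of each position depends on a bounded number of random bits.

### Our Contribution

We consider the weakest such generators. In a *wiring*, each bit of each of the $k$ positions is a constant, an input bit, or a negated input bit. The *error* of a generator is the total variation distance between its $k$ positions, taken without their order, and $k$ independent uniform positions, also taken without order. For $n$ a power of two and $k\sim n^\beta$, we prove the following.

- **Wiring reaches the entropy** (Theorem 1). For $\beta<1/2$ and $\varepsilon\ge C\log k/\sqrt k$, a wiring with $\mathcal H+2\log(1/\varepsilon)+O(1)$ inputs, each used at most twice, has error at most $\varepsilon$. For constant $\varepsilon\le1/2$, no generator can save more than $O(1)$ further bits. For every $\beta<1$, a wiring followed by the redrawing of repeated positions has error $o(1)$ and reads $\mathcal H+o(k)$ bits on average.
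- **Its error is determined up to logarithmic factors** (Theorems 2 and 3). Every first order entropic wiring has error $\Omega(1/(k\log k))$. For $\beta<1/2$, error $O(\log^4k/k)$ is attained with $\mathcal H+O(\log^3k)$ inputs.
- **One layer of gates removes this obstruction** (Theorem 4). If each output may be the XOR of four inputs, then $\mathcal H+o(k)$ bits give error $\exp(-k^{\Omega(1)})$ for every $\beta<1$.

The samplers cited above are exact and ours are not, so the gain is in computation only. In general, no circuit with a bounded number of inputs is exact, since $\binom nk$ need not be a power of two. Our circuits are also not explicit. They are drawn once, with $O(k\log^2k)$ random bits that we do not count. They may then be made public and reused for any number of words.

The idea that shuffling hides linear constraints is due to Ishai, Kushilevitz, Ostrovsky and Sahai [9]. It was sharpened by second moment arguments in [1, 7], where each constraint is a sum of several whole messages. For dense random constraints, our count of hidden bits would follow from the leftover hash lemma [8]. The new point is that constraints on just two bits attain the full count $\log k!-O(1)$.

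The study of locally computable samplers goes back to Viola [15]. The lower bounds of [10, 15] for Hamming slices concern circuits that output the $n$ letters of the word. They do not apply to a list of positions.

Section 2 fixes the model. Section 3 describes the wiring and proves the main estimates. Section 4 derives the entropic generator, and Section 5 treats the optimal error.

## 2 Existing Algorithm

Throughout, $n=2^a$ is large and $k\sim n^\beta$. Constants may depend on $\beta$. We write a list of $k$ positions as a binary matrix $y$ with $k$ rows and $a$ columns, which has $K=ka$ *cells*. We identify a matrix with its set of nonzero cells. Note that
$$\mathcal H=K-\log k!-O(k^2/n).\tag{1}$$

A *generator* $G$ with $m$ inputs maps $m$ fair bits to such a matrix. Its error $\operatorname{err}(G)$ is the total variation distance between the multiset of its rows and the multiset of rows of a uniform matrix.

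The naive algorithm draws a uniform matrix and writes a one at each listed position. It then *completes* the word: while there are fewer than $k$ ones, it writes a one at a fresh uniform position. We will replace only the matrix.

**Lemma 1.** *The completed word obtained from $G$ is within $\operatorname{err}(G)$ of uniform. Without completion, the distance of the word to the uniform word of weight $k$ differs from $\operatorname{err}(G)$ by at most $k^2/(2n)$. For a uniform matrix, completion reads at most $ak^2/n$ bits on average.*

*Proof.* For a uniform matrix, the completed word is uniform by symmetry. It depends only on the multiset of rows and on fresh bits, which gives the first claim.

The expected number of pairs of equal rows of a uniform matrix is at most $k^2/(2n)$. When there is no such pair, the rows form a uniform $k$-subset. This gives the second claim. Finally, each missing one needs at most two draws on average, since $k\le n/2$. ∎

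For $\beta<1/2$ we have $k^2/n\to0$, so completion can be omitted.

## 3 Random Bit Copying

### 3.1 The Wiring

The low-order bits of the positions will be fresh. The high-order bits will be copies of low-order bits taken from random rows.

Let $r$ be an integer with $0\le r\le k/2$, and set
$$M=\lfloor\log k!\rfloor-r,\qquad D=\lceil M/k\rceil,\qquad b=a-D,\qquad \lambda=\frac{\beta}{1-\beta},\qquad g=\lfloor\lambda\rfloor+1,\qquad N=gkb.$$
By Stirling's formula, $k/(2e)\le2^D\le k$. Hence $b\sim(\log k)/\lambda$, and both $M/N$ and $Dk/N$ tend to $\lambda/g<1$. These estimates are uniform in $r$. Note that $g=1$ when $\beta<1/2$.

Let $J$ consist of the first $D-1$ columns together with $M-(D-1)k$ cells of column $D$, so that $|J|=M$. Let $S$ be the set of cells in the last $b$ columns.

> **Algorithm 1:** Wire$(n,k,r)$, run once
> 1. Fill an urn with $g$ tokens for each cell of $S$, that is, $N$ tokens in all.
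> 2. For each $j\in J$, draw a token without replacement, and let $h(j)\in S$ be its cell.
> 3. Draw uniform signs $s\in\{0,1\}^J$, and return $(h,s)$.

> **Algorithm 2:** The wiring $G_{h,s}$, run for each word
> 1. Fill the $K-M$ cells outside $J$ with input bits.
> 2. For each $j\in J$, set $y_j\leftarrow y_{h(j)}\oplus s_j$.

A given $k$-subset has $k!$ orderings, of which about $k!/2^M\approx2^r$ should satisfy the $M$ constraints. We show by a second moment calculation that this number is concentrated.

For $X\subseteq J$, let $\partial X$ be the set of cells of $S$ that occur an odd number of times among the $h(j)$ with $j\in X$. Put $f(X)=X\cup\partial X$. The map $f$ is injective and linear over $\mathbb F_2$.

Permutations $\sigma$ of the $k$ rows act on sets of cells. For an orbit $\tau$ of this action and for $w\ge1$, define
$$P_\tau(s)=\sum_{X:\,f(X)\in\tau}(-1)^{\sum_{j\in X}s_j},\qquad A_w(h)=\sum_{|X|=w}\mathbb P_\sigma\big(\sigma f(X)=f(X)\big),$$
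where $\sigma$ is uniform.

**Lemma 2.** *For every $h$ and $s$,*
$$4\operatorname{err}(G_{h,s})^2\le Q(s):=\sum_{\tau\ne\{\emptyset\}}\frac{P_\tau(s)^2}{|\tau|},\qquad\text{and}\qquad \mathbb E_sQ(s)=\sum_{w\ge1}A_w(h).$$
*The same holds when $J$ is replaced by a subset, the removed cells becoming inputs.*

*Proof.* For a set of cells $F$, let $\chi_F(y)=(-1)^{\sum_{j\in F}y_j}$. With respect to the uniform matrix, the output has density
$$\prod_{j\in J}\big(1+(-1)^{s_j+y_j+y_{h(j)}}\big)=\sum_{X\subseteq J}(-1)^{\sum_{j\in X}s_j}\chi_{f(X)}(y).\tag{2}$$
Permute the rows at random, which does not change their multiset. The density becomes
$$\sum_\tau \frac{P_\tau(s)}{|\tau|}\sum_{F\in\tau}\chi_F,$$
with constant term $1$. By Parseval's identity, its squared $L^2$ distance to $1$ is $Q(s)$. The first claim follows from the Cauchy–Schwarz inequality.

For the second claim, $\mathbb E_sP_\tau(s)^2$ is the number of $X$ with $f(X)\in\tau$. A uniform $\sigma$ fixes a given element of $\tau$ with probability $1/|\tau|$. ∎

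### 3.2 Counting Invariant Sets

Since $X$ and $\partial X$ lie in different columns, $\sigma$ fixes $f(X)$ exactly when it fixes both $X$ and $\partial X$.

The sum $O_w=\sum_{|X|=w}\mathbb P_\sigma(\sigma X=X)$ is at most the number of orbits of $k\times D$ matrices with $w$ ones. Such an orbit is determined by a multiset of nonzero vectors of $\{0,1\}^D$ with total weight $w$. Therefore, for $0<x<1$,
$$O_w\le x^{-w}\prod_{v\ne0}\frac1{1-x^{|v|}}\le x^{-w}\exp\Big(\frac{(1+x)^D}{1-x}\Big).\tag{3}$$
Taking $x=1/D$ gives $O_w=O(D^w)$, with a constant independent of $w$.

**Lemma 3 (small sets).** *Uniformly for $1\le w\le k/8$,*
$$\mathbb E_hA_w=O\Big(\big(4D\sqrt{w/k}\big)^w\Big).$$
*If $g=1$ or $w=1$, then $\mathbb E_hA_w=O\big((8Dw/k)^w\big)$.*

*Proof.* Fix $X$ of size $w$, let $R$ be the set of rows that it meets, and put $\eta=4w/k<1$. Conditionally on $\sigma X=X$, the permutation $\sigma$ is uniform on the rows outside $R$. Suppose that $\partial X$ meets $\ell$ of these rows, so $\ell\le w$. To fix $\partial X$, the permutation must preserve this set of $\ell$ rows. This has probability
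$$\binom{k-|R|}{\ell}^{-1}\le(2w/k)^\ell\le\eta^\ell .$$

Now draw the $w$ tokens of $X$ one at a time. Call a draw *stale* if its row is in $R$ or was hit by an earlier draw. Whatever the earlier draws, this has probability at most $2w\,gb/(N/2)=\eta$. The number $d$ of stale draws therefore satisfies
$$\mathbb E\,\eta^{-d}\le(1+\eta\cdot\eta^{-1})^w=2^w.$$

Exactly $w-d$ rows outside $R$ are hit, and at most $d$ of them are hit more than once. Thus $\ell\ge w-2d$, and
$$\mathbb E\,\eta^\ell\le\mathbb E\,\eta^{\ell/2}\le\mathbb E\,\eta^{w/2-d}\le(2\sqrt\eta)^w.$$
If $g=1$ or $w=1$, no cell is drawn twice. Then $\ell=w-d$ and $\mathbb E\,\eta^\ell\le(2\eta)^w$. Multiplying by $O_w=O(D^w)$ gives both bounds. ∎

**Lemma 4 (large sets).** *There are constants $\gamma\in(0,1/2)$ and $c_0\in(0,1)$ such that, with $W=k^{1-\gamma}$,*
$$\mathbb E_h\sum_{w>W}A_w\le e^{-\Omega(W)}+2^{1-r}e^{\zeta},$$
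*where $\zeta\le k^{1-c_0}$. If $\beta<1/2$, then $\zeta=o(1)$.*

*Proof.* Let $\delta\in(0,1/2)$ be a constant, chosen at the end. We split according to the number $u$ of rows moved by $\sigma$.

**Permutations with $u\ge\delta k$.** Fix $\sigma$ and a set $X$ of size $w$. Let $p=w/N$. Then $p\le M/N\le\rho$ for a constant $\rho<1$.

The tokens of $X$ form a uniform $w$-subset of the urn. This is the law obtained by selecting each token independently with probability $p$, and conditioning on selecting $w$ tokens. That event is a mode of the binomial law, so it has probability at least $1/(N+1)$.

Without the conditioning, the cells of $S$ belong to $\partial X$ independently, with a probability $q$ given by $1-2q=(1-2p)^g$. Hence
$$q^2+(1-q)^2=\frac{1+(1-2q)^2}2\le1-2p(1-p).$$
A column of $\partial X$ is constant on a cycle of length $\ell\ge2$ with probability
$$q^\ell+(1-q)^\ell\le\big(q^2+(1-q)^2\big)^{\ell/2}\le e^{-p(1-p)\ell}.$$
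Multiplying over the cycles and the $b$ columns gives
$$\mathbb P_h(\sigma\,\partial X=\partial X)\le(N+1)e^{-p(1-p)ub}\le(N+1)e^{-2\kappa w},\qquad \kappa=\frac{\delta(1-\rho)}{2g}.$$

Define $\gamma$ by $1-2\gamma=\log(1+e^{-\kappa})$, and apply (3) with $x=e^{-\kappa}$. Since $2^D\le k$, we have $(1+x)^D\le k^{1-2\gamma}$. These permutations therefore contribute at most
$$(N+1)\,e^{O(k^{1-2\gamma})}\sum_{w>W}e^{-\kappa w}=e^{-\Omega(W)}.$$

**Permutations with $u<\delta k$.** Here we count the sets $X$ of all sizes. Fix $\sigma$, and let $\nu\le u/2$ be its number of nontrivial cycles. Let $J_\sigma$ be the part of $J$ in the fixed rows. Then
$$M-Du\le|J_\sigma|\le M-(D-1)u.$$

The sets $X$ with $\sigma f(X)=f(X)$ form a vector space $V$. Restriction to the moved rows is a linear map on $V$ that takes at most $2^{D\nu}$ values. Its kernel is
$$V_0=\{X\subseteq J_\sigma:\ \sigma\,\partial X=\partial X\}.$$
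Thus $|V|\le2^{D\nu}|V_0|$.

Let $v$ be uniform among the subsets of $S$ that contain, in every column, an even number of cells from every cycle of $\sigma$, fixed points included. These subsets form the orthogonal complement of the invariant subsets of $S$. So the indicator of $\sigma\,\partial X=\partial X$ equals $\mathbb E_v(-1)^{|v\cap\partial X|}$. Summing over $X\subseteq J_\sigma$ gives
$$|V_0|=2^{|J_\sigma|}\,\mathbb P_v\big(h(j)\notin v\text{ for all }j\in J_\sigma\big).$$

For fixed $v$, the tokens drawn for $J_\sigma$ avoid the $g|v|$ tokens of $v$ with probability at most $(1-|J_\sigma|/N)^{g|v|}$. For large $k$ this is at most $\theta^{|v|}$, where
$$\theta=\big(1-(1-2\delta)\lambda/g\big)^g\in(0,1).$$
In each column, a cycle of length $\ell$ contributes the factor $(\frac{1+\theta}2)^\ell+(\frac{1-\theta}2)^\ell$ to $\mathbb E_v\theta^{|v|}$. This factor is $1$ for $\ell=1$, and at most $(\frac{1+\theta^2}2)^{\ell/2}$ for $\ell\ge2$. Put $\Lambda=(\frac{1+\theta^2}2)^b$. Using $k/(2e)\le2^D\le k$, we obtain
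$$\mathbb E_h|V|\le k^\nu\,2^M(4e/k)^u\Lambda^{u/2}.\tag{4}$$

We now sum over $\sigma$. For $u\ge1$ we have $k^\nu\le(k/u)^{u/2}u^\nu$. Over all permutations of $u$ points, the sum of $u^{\#\text{cycles}}$ is $u(u+1)\cdots(2u-1)\le4^uu!$. So the sum of $k^\nu$ over the permutations that move exactly $u$ rows is at most $(4k)^u(k/u)^{u/2}$.

Set $\zeta=256e^2k\Lambda$. By (4), the permutations with $u<\delta k$ contribute at most
$$\frac{2^M}{k!}\Big(1+\sum_{u\ge1}(\zeta/u)^{u/2}\Big)\le2^{1-r}e^\zeta.$$
The last step uses $(\zeta/u)^{u/2}=2^{-u}(4\zeta/u)^{u/2}\le2^{-u}e^{2\zeta/e}$.

**Choice of $\delta$.** Since $b\sim(\log k)/\lambda$, we have $\zeta=k^{\xi+o(1)}$ with
$$\xi=1-\frac{1-\log(1+\theta^2)}{\lambda}<1.$$
For $\beta\ge1/2$, we take $\delta=1/4$.

For $\beta<1/2$, we have $g=1$, and $\theta\to1-\lambda$ as $\delta\to0$. At $\theta=1-\lambda$, the inequality $\xi<0$ is equivalent to $1+\theta^2<2^\theta$. This holds on $(0,1)$, because $2^\theta-1-\theta^2$ is strictly concave on $[0,1]$ and vanishes at both ends. A small enough $\delta$ therefore gives $\zeta=o(1)$. ∎

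## 4 Entropic Sampling by Wiring

**Theorem 1.** *Let $n$ be a large power of two and $k\sim n^\beta$. There are constants $C,c>0$ for which the following holds.*

1. *Let $\beta<1/2$ and $C\log k/\sqrt k\le\varepsilon\le1/2$. There is a wiring with error at most $\varepsilon$ and at most $\mathcal H+2\log(1/\varepsilon)+O(1)$ inputs, each used at most twice. Every generator with error at most $1/2$ has at least $\mathcal H-2$ inputs.*
2. *Let $\beta\in(0,1)$. There is a wiring with error $O(\log k/\sqrt k)$ whose inputs are each used at most $g+1$ times. Together with completion, it reads $\mathcal H+O(k^{1-c})$ bits on average.*

*In both cases, Algorithm 1 with a suitable $r$ finds such a wiring with probability at least $4/5$.*

*Proof.* **Error.** For $w\le W$ we have $4D\sqrt{w/k}\le1/2$. So Lemma 3 gives
$$\sum_{w\le W}\mathbb E_hA_w=O(D/k)+O\Big(\frac{D^2}k\sum_{w\ge2}w2^{-w}\Big)=O(\log^2k/k).$$
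By Lemmas 2 and 4 and Jensen's inequality,
$$\mathbb E_{h,s}\operatorname{err}(G_{h,s})\le\tfrac12\big(2^{1-r}e^\zeta\big)^{1/2}+O(\log k/\sqrt k).$$

In case 1, we have $e^\zeta\le2$. Take $r=\lceil2\log(20/\varepsilon)\rceil$. For $C$ large enough, the mean error is at most $\varepsilon/10$.

In case 2, take $r=\lceil3k^{1-c_0}\rceil$. Then $2^{1-r}e^\zeta\le2\exp(-k^{1-c_0})$, and the mean error is $O(\log k/\sqrt k)$.

In both cases, Markov's inequality gives the stated error with probability at least $9/10$.

**Bit Complexity.** By (1), the number of inputs is
$$K-M=\mathcal H+r+O(1+k^2/n).$$
Each input fills its own cell and at most $g$ cells of $J$.

When $s$ is uniform, the output matrix is exactly uniform. By Lemma 1 and Markov's inequality, with probability at least $9/10$ the wiring needs at most $10ak^2/n$ completion bits on average. This quantity is $k^{1-\Omega(1)}$ for every $\beta<1$.

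**Optimality.** If $\beta<1/2$ and the error is at most $1/2$, Lemma 1 shows that the generator reaches a fraction at least $1/2-o(1)$ of the $\binom nk$ words. It thus needs at least $\mathcal H-2$ inputs. ∎

Read in the other direction, the same wiring recycles bits in the sense of [2]. A single layer of XOR gates takes the place of the recursive deconstruction.

**Corollary 1.** *Under the assumptions of Theorem 1(1), there is a map $h$ with the following property. Run the naive algorithm on a uniform matrix $y$, and give back the $M$ bits $y_j\oplus y_{h(j)}$, for $j\in J$. The word is exactly uniform. The word and the returned bits are jointly within $\varepsilon$ of a uniform word and independent fair bits. The expected net cost is $\mathcal H+2\log(1/\varepsilon)+O(1)$.*

*Proof.* With $r$ as above, choose $h$ such that $\mathbb E_s\operatorname{err}(G_{h,s})\le\varepsilon$. The returned string is uniform. Given that it equals $s$, the matrix $y$ has the law of the output of $G_{h,s}$. The joint distance is therefore at most $\mathbb E_s\operatorname{err}(G_{h,s})$. The net cost is $K-M+O(ak^2/n)$. ∎

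## 5 The Optimal Error

### 5.1 A Lower Bound for All Wirings

A wiring that saves even one bit is detected by counting the ones in the binary expansions of the positions. With too few inputs, the variance and the fourth cumulant of this count cannot both be right.

**Theorem 2.** *There is an absolute constant $c>0$ such that, for all $k,a\ge1$, every wiring with $m<K=ka$ inputs has error at least $c(K-m)/K^2$. In particular, for $k\sim n^\beta$, every wiring with $\mathcal H+o(\mathcal H)$ inputs has error $\Omega(1/(k\log k))$.*

*Proof.* Let $\varepsilon$ be the error. Since $(K-m)/K^2\le1$, we may assume that $\varepsilon$ is below a small absolute constant.

The statistic $T=\sum_j(-1)^{y_j}$, summed over all cells, depends only on the multiset of rows. For a uniform matrix, its characteristic function is $\varphi_0(t)=\cos^Kt$. For the wiring, $T=R_0+\sum_{i=1}^mR_i\epsilon_i$, with fixed integers $R_i$ and independent uniform signs $\epsilon_i$. Its characteristic function $\varphi$ therefore satisfies
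$$|\varphi(t)|=\prod_{i=1}^m|\cos(R_it)|,\qquad|\varphi(t)-\varphi_0(t)|\le2\varepsilon.$$

Choose $t$ with $\cos t=e^{-1/(4K)}$, and define $z_i\ge0$ by $\cos^2(R_it)=e^{-z_i}$. Since $\varphi_0(t)=e^{-1/4}$, we obtain
$$Z:=\sum_{i=1}^mz_i=\tfrac12+O(\varepsilon).$$
In particular $m\ge1$, and we may assume that $Z\le0.6<\ln2$.

For $0\le z<\ln2$, let
$$\Psi(z)=-\ln\big(1-(e^z-1)^2\big)=z^2+\cdots.$$
This power series has nonnegative coefficients. Hence $\Psi$ is convex, and $m\,\Psi(1/(2m))$ is decreasing in $m$.

If $\cos^2x=e^{-z}$, then $\cos2x=2e^{-z}-1=e^{-2z-\Psi(z)}$. Consequently
$$-\ln|\varphi(2t)|=2Z+\sum_i\Psi(z_i),\qquad-\ln\varphi_0(2t)=1+K\Psi\Big(\frac1{2K}\Big)\le1+\Psi\Big(\frac12\Big).$$
As $\varphi_0(2t)$ is bounded away from zero, comparing the two expressions gives
$$\sum_i\Psi(z_i)=K\Psi\Big(\frac1{2K}\Big)+O(\varepsilon).$$

On the other hand, $\Psi$ is convex and $\Psi'$ is bounded on $[0,0.6]$, so
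$$\sum_i\Psi(z_i)\ge m\Psi(Z/m)\ge m\Psi\Big(\frac1{2m}\Big)-O(\varepsilon).$$
Combining the last two displays and keeping only the quadratic term of $\Psi$, we get
$$O(\varepsilon)\ge m\Psi\Big(\frac1{2m}\Big)-K\Psi\Big(\frac1{2K}\Big)\ge\frac14\Big(\frac1m-\frac1K\Big)\ge\frac{K-m}{4K^2}.$$
The last assertion of the theorem follows from $\mathcal H\sim(1-\beta)K$. ∎

### 5.2 A Matching Wiring

For $\beta<1/2$, the term of order $k^{-1/2}$ in Theorem 1 comes from the sets $X$ of size one. We suppress it by balancing the signs.

We use Bonami's inequality [13, Thm. 9.21]: a polynomial $P$ of degree at most $w$ in independent uniform signs satisfies $\|P\|_q\le(q-1)^{w/2}\|P\|_2$ for all $q\ge2$.

**Theorem 3.** *Let $n$ be a power of two and $k\sim n^\beta$ with $\beta<1/2$. There is a wiring with $\mathcal H+O(\log^3k)$ inputs and error $O(\log^4k/k)$.*

*Proof.* Let $L=\lceil a^2\log(k+1)\rceil+2=O(\log^3k)$ and $r=L+2\lceil\log k\rceil$. Here $g=1$.

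**Choice of $h$.** Call $j\in J$ a *loop* if $h(j)$ lies in the row of $j$. The expected number of loops is $M/k\le D$. We apply Markov's inequality to Lemmas 3 and 4, losing a factor $2^{w+2}$ for each $w\le W$. This gives a map $h$ with at most $4D$ loops, and with
$$A_w=O\big((16Dw/k)^w\big)\quad(w\le W),\qquad\sum_{w>W}A_w=O(2^{-r}).$$
Remove the loops from $J$ and make them inputs. This can only decrease each $A_w$. The wiring now has $\mathcal H+O(\log^3k)$ inputs.

**Choice of $s$.** Since $h$ is injective, $|f(X)|=2|X|$. Let $Q_w(s)$ be the part of $Q(s)$ that comes from the orbits of sets of $2w$ cells. Each $P_\tau$ that occurs in $Q_w$ has degree $w$ in the signs $(-1)^{s_j}$, and $\mathbb E_sQ_w=A_w$.

Partition $J$ according to the pair formed by the column of $j$ and the column of $h(j)$. There are at most $a^2$ classes, each of size at most $k$. Call $s$ *balanced* if the sum of $(-1)^{s_j}$ over each class lies in $\{-1,0,1\}$. This has probability at least $(k+1)^{-a^2}\ge4\cdot2^{-L}$.

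As there are no loops, the sets $f(\{j\})$ of one class lie in a single orbit, of size $k(k-1)$. Different classes give different orbits. So a balanced $s$ satisfies $Q_1(s)\le a^2/(k(k-1))$.

The inequalities of Minkowski and Bonami give
$$\|Q_w\|_L\le\sum_\tau\frac{\|P_\tau\|_{2L}^2}{|\tau|}\le(2L)^wA_w,$$
where $\tau$ ranges over the orbits that occur in $Q_w$. Hence $\mathbb P\big(Q_w>(4L)^wA_w\big)\le2^{-wL}$. These probabilities sum to at most $2^{-L}$ over $w\ge2$. Also, $\sum_{w>W}Q_w$ exceeds $2^L$ times its mean with probability at most $2^{-L}$.

Some balanced $s$ therefore avoids all these events. Since $LDW/k\to0$, it satisfies
$$Q(s)\le\frac{a^2}{k(k-1)}+\sum_{2\le w\le W}O\big((64LDw/k)^w\big)+O(2^{L-r})=O\Big(\frac{\log^8k}{k^2}\Big).$$
Lemma 2 concludes the proof. ∎

**Remark 1.** If $\beta<1/3$, then $k^2/n=o(1/(k\log k))$. By Lemma 1, Theorem 3 and the second assertion of Theorem 2 then also hold for the distance between the uncompleted word and the uniform word.

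### 5.3 One Layer of XOR Gates

Small sets $X$ can be removed from (2) altogether by adding bits of limited independence to the signs. We produce these bits by the standard sparse construction [6, 12].

**Theorem 4.** *Let $n$ be a large power of two and $k\sim n^\beta$ with $\beta\in(0,1)$. For some $c>0$, there is a generator with error at most $\exp(-k^c)$ in which each cell is the XOR of a constant and at most four inputs. Together with completion, it reads $\mathcal H+O(k^{1-c})$ bits on average.*

*Proof.* Take $r$ as in Theorem 1(2), and add $B=\lceil k^{0.9}\rceil$ new inputs $t\in\mathbb F_2^B$. For each $j\in J$, let $\alpha_j$ be the sum of three independent uniform unit vectors of $\mathbb F_2^B$.

If $|X|=w$ and $\sum_{j\in X}\alpha_j=0$, then the $3w$ unit vectors can be split into equal pairs. This has probability at most $(3w/B)^{3w/2}$. Moreover,
$$\sum_{1\le w\le k^{0.1}}\big(M(3w/B)^{3/2}\big)^w=o(1).$$
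We can therefore fix the $\alpha_j$ so that no nonempty set of at most $k^{0.1}$ of them sums to zero.

For $j\in J$, set $y_j=y_{h(j)}\oplus s_j\oplus\langle\alpha_j,t\rangle$. Averaging (2) over $t$ keeps only the sets $X$ with $\sum_{j\in X}\alpha_j=0$. The proof of Lemma 2, restricted to these sets, together with Lemmas 3 and 4, gives
$$4\,\mathbb E_{h,s}\operatorname{err}^2\le\sum_{w>k^{0.1}}\mathbb E_hA_w\le O\big(2^{-k^{0.1}}\big)+e^{-\Omega(W)}+2\exp(-k^{1-c_0}).$$

For uniform $s$, the output matrix is again exactly uniform. As in Theorem 1, Markov's inequality gives a pair $(h,s)$ with both the stated error and a completion cost of $O(ak^2/n)$. The number of inputs is $\mathcal H+r+B+O(1+k^2/n)$. ∎

## 6 Conclusion

For $n$ a power of two and $k\sim n^\beta$ with $\beta<1/2$, almost uniform generation reaches the entropy up to an additive constant by copying and negating bits. The unavoidable price of using no gates is an error of $k^{-1+o(1)}$. One layer of XOR gates lowers it to $\exp(-k^{\Omega(1)})$ at a cost of $o(k)$ further bits.

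Two questions remain open. The first is to construct $h$ and $s$ explicitly. The second is whether completion can be avoided for $\beta>1/2$, where a wiring would also have to keep its positions distinct.
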